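\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\def\RR{{\mathbb R}}
\def\calL{{\cal L}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1~~}}
\setlist[itemize]{noitemsep,topsep=2pt}

\begin{document}
\title{\Large\bf Discrete convexity on modular complexes is geodesic convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$L$-convex functions on modular complexes (Hirai) and on extended modular complexes (Dvorak and Kolmogorov) account for the tractable cases of the minimum $0$-extension problem. They are defined by local inequalities. Their classical predecessors, submodular and $L^\natural$-convex functions, have two further descriptions: convexity of the Lov\'asz extension, and a single midpoint inequality. Neither description was available in general, and the Euclidean geodesics that work for modular lattices and buildings already fail on a graph with five vertices.

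We establish both descriptions for every extended modular complex $\Gamma$. In the space of distributions on chains of $\Gamma$, with the earthmover metric, any two points are joined by a unique path along which all distance functions are convex. A function is $L$-convex if and only if its Lov\'asz extension is convex along these paths. The path between two vertices is given by a formula, in terms of a schedule that maximizes a weighted sum of logarithms. Its midpoint yields an explicit binary symmetric fractional polymorphism that is admitted by exactly the $L$-convex functions. This answers a question of Hirai, repeated by Dvorak and Kolmogorov.

We also settle the three other questions of Dvorak and Kolmogorov about $L$-convex functions.
\end{abstract}

\section{Introduction}
Let $(V,\mu)$ be a finite metric space. The {\em minimum $0$-extension problem} asks for a labeling $x\in V^n$ that minimizes
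\begin{equation}\label{eq:0ext}
\sum_{i\in[n]}\sum_{v\in V}c_{vi}\,\mu(x_i,v)+\sum_{i<j}c_{ij}\,\mu(x_i,x_j),
\end{equation}
where the coefficients are nonnegative. Karzanov~\cite{Karzanov98,Karzanov04} proved it NP-hard unless $\mu$ is the path metric of an orientable modular graph. Hirai~\cite{Hirai0ext} solved all remaining cases in polynomial time. He did so by defining {\em $L$-convex functions} on an oriented modular graph $\Gamma$ and showing that~\eqref{eq:0ext} is $L$-convex on $\Gamma^n$. Dvorak and Kolmogorov~\cite{DK} enlarged this class by passing to {\em extended modular complexes}, in which $\Gamma$ carries an additional relation $\sqsubseteq$. The resulting framework contains submodular functions on modular lattices, $L^\natural$-convex, $k$-submodular, skew-bisubmodular and strongly tree-submodular functions.

These functions resemble convex functions in that local minima are global. In this paper we show that they {\em are} convex functions, on a space and along paths that are determined by $\Gamma$.

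\subsection{Discrete convex analysis}
Two theorems lie at the base of the classical theory. The first says that a set function is submodular if and only if its piecewise linear extension to the cube is convex~\cite{Lovasz}, and likewise for $L^\natural$-convex functions~\cite{Murota}. The second says that $L^\natural$-convexity is equivalent to the midpoint inequality
\begin{equation}\label{eq:Lnatural}
f(p)+f(q)\ge f\left(\left\lfloor\tfrac{p+q}2\right\rfloor\right)+f\left(\left\lceil\tfrac{p+q}2\right\rceil\right),
\end{equation}
see~\cite{FM,Murota}. Hirai~\cite{HiraiL} extended the first theorem to modular lattices, polar spaces and Euclidean buildings, using the geodesics of a piecewise Euclidean {\em orthoscheme complex}. Huber and Krokhin~\cite{HK} proved a version for skew-bisubmodular functions.

The orthoscheme complex of every orientable modular graph is CAT(0)~\cite{CCHO,HiraiNPC}, so one might expect its geodesics to work in general. They do not. Take a unit square with opposite corners $p,s$, and attach a unit edge $sq$. The Euclidean geodesic from $p$ to $q$ has two pieces, of lengths $\sqrt2$ and $1$. At $p,s,q$ the $L$-convex function $\mu(\cdot,p)$ takes values $0,2,3$. Its slope along the geodesic thus drops from $\sqrt2$ to $1$.

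\myparagraph{Our results}
Let $\Gamma$ be an extended modular complex on vertex set $V$ (see Section~\ref{sec:background}). Let $K(\Gamma)$ be the set of maps $x:(0,1)\to V$ such that $x(\theta)\sqsubseteq x(\theta')$ whenever $\theta\le\theta'$. Maps that agree almost everywhere are identified. For $f:V\to\overline\RR=\RR\cup\{\infty\}$ and $x,y\in K(\Gamma)$ put
\[
\hat f(x)=\int_0^1f(x(\theta))\,d\theta,\qquad\quad \hat\mu(x,y)=\int_0^1\mu(x(\theta),y(\theta))\,d\theta .
\]
Function $\hat f$ is the {\em Lov\'asz extension} of $f$, and $\hat\mu$ is a metric on $K(\Gamma)$. Following Descombes and Lang~\cite{DL}, we call a continuous path $\gamma:[0,1]\to K(\Gamma)$ {\em straight} if $t\mapsto\hat\mu(\gamma(t),z)$ is convex for every $z\in K(\Gamma)$.

\begin{theorem}\label{th:straight}
Any two points of $K(\Gamma)$ are joined by exactly one straight path, and this path is piecewise linear.
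\end{theorem}

We view vertices as constant maps. If $\gamma$ is the straight path between vertices $p$ and $q$, we denote by $p\circ_\theta q$ the value of the map $\gamma(1/2)$ at $\theta$. Theorem~\ref{th:formula} below gives a formula for it. Our main result is as follows.

\begin{theorem}\label{th:main}
For every extended modular complex $\Gamma$ and function $f:V\to\overline\RR$ the following are equivalent.
\begin{itemize}
\item[\rm (a)] $f$ is $L$-convex on $\Gamma$.
\item[\rm (b)] $\hat f$ is convex along every straight path in $K(\Gamma)$.
\item[\rm (c)] $\int_0^1 f(p\circ_\theta q)\,d\theta\le\frac12(f(p)+f(q))$ for all $p,q\in V$.
\end{itemize}
On a Cartesian product of extended modular complexes, $\circ_\theta$ acts componentwise.
\end{theorem}

\myparagraph{Related geometric work}
Straight paths come from the theory of geodesic bicombings~\cite{DL,Basso}. Descombes and Lang proved that they are unique in spaces of finite combinatorial dimension, by showing that the distance between two of them is convex; our uniqueness proof follows this plan. For CAT(0) cube complexes, Haettel, Hoda and Petyt~\cite{HHP} obtained a convex bicombing for the $\ell^1$ metric as a limit of $\ell^p$ geodesics. Our logarithmic objective was suggested by that limit. The same objective defines the fixed-energy harmonic functions of Abrams and Kenyon~\cite{AK}. The condition that we verify at the breakpoints of a path is an $\ell^1$ counterpart of the conditions for Euclidean geodesics in~\cite{OP,HiraiNPC}.

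\subsection{Valued Constraint Satisfaction Problems (VCSPs)}
A probability distribution $\omega$ on operations $g:V^m\to V$ is a {\em fractional polymorphism} of a function $f:V^n\to\overline\RR$, or is {\em admitted} by $f$, if
\[
\mathbb E_{g\sim\omega}\,f(g(x^1,\ldots,x^m))\le\tfrac1m\big(f(x^1)+\ldots+f(x^m)\big)\qquad\forall x^1,\ldots,x^m\in V^n,
\]
with $g$ applied componentwise. It is {\em symmetric} if the operations in its support do not depend on the order of their arguments. The basic LP relaxation solves all sums of functions from a language exactly when the language admits such distributions for every $m$~\cite{KTZ}.

Let $\Phi_\Gamma$ be the language of all $L$-convex functions on powers of $\Gamma$. Dvorak and Kolmogorov showed that it has symmetric fractional polymorphisms. Their argument goes through the dichotomy theorem of Thapper and \v{Z}ivn\'y~\cite{TZ} and does not exhibit one. An explicit construction was asked for in~\cite[Section 6]{Hirai0ext} and in~\cite[Section 7]{DK}. Theorem~\ref{th:main} supplies it.

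\begin{corollary}\label{cor:fpol}
Let $\omega_\Gamma$ be the distribution of $\circ_\theta$ for uniform $\theta\in(0,1)$. Then $\omega_\Gamma$ is symmetric, and $\Phi_\Gamma$ is exactly the set of functions that admit $\omega_\Gamma$. In particular, minimizing a function of $\Phi_\Gamma$ over some of its variables gives a function of $\Phi_\Gamma$.
\end{corollary}

\subsection{Summary of contributions}
Our main contributions are Theorem~\ref{th:main} and the formula for $\circ_\theta$. They rest on two new tools. One is a variational problem over {\em schedules}, whose first-order conditions say that distance functions are convex at every breakpoint of a path. The other is an inequality for {\em opposite directions}, which transfers this convexity from distance functions to all $L$-convex functions.

Section 7 of~\cite{DK} has three further questions about $L$-convex functions, and we answer them as well. $L$-convexity is preserved by 2-subdivision. It is not always preserved when $\sqsubseteq$ is enlarged. For fixed $\Gamma$, ordinary steepest descent makes polynomially many iterations. We do not obtain a faster minimization algorithm than that of~\cite{DK}.

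Section~\ref{sec:background} collects the known facts that we use. Section~\ref{sec:schedules} describes the construction and states the remaining results. Proofs are given in Sections~\ref{sec:proofs} and~\ref{sec:VCSP}, and open questions in Section~\ref{sec:open}.

\section{Background on extended modular complexes}\label{sec:background}

\myparagraph{Modular complexes}
All graphs are finite and connected, and have positive edge weights. We write $\mu$ for the path metric and assume that each edge is the only shortest path between its ends. Let $I(p,q)=\{u\mid\mu(p,u)+\mu(u,q)=\mu(p,q)\}$. A sequence $(u_0,\ldots,u_k)$, possibly with repetitions, is a {\em shortest subpath} if $\sum_i\mu(u_{i-1},u_i)=\mu(u_0,u_k)$. A graph is {\em modular} if any three vertices $x,y,z$ have a {\em median}, that is, a vertex of $I(x,y)\cap I(y,z)\cap I(z,x)$. A {\em modular complex} is a modular graph oriented so that opposite edges of each 4-cycle point the same way. Such an orientation is acyclic. We denote its partial order by $\preceq$, meets and joins by $\wedge,\vee$, and order intervals by $[p,q]$. Put $\calL^\uparrow_p=\{q\mid q\succeq p\}$ and $\calL^\downarrow_p=\{q\mid q\preceq p\}$, the latter with the reversed order.

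\begin{lemma}[\cite{Hirai0ext,CCHO}; see {\cite[Sections 2, 4 and 5]{DK}}]\label{lem:known}
The following holds in a modular complex.
\begin{itemize}
\item[\rm (a)] If $p\preceq q$ then $I(p,q)=[p,q]$ is a modular lattice, and shortest subpaths from $p$ to $q$ are nondecreasing. If $u\in I(x,y)$ is a common lower (upper) bound of $x,y$, then $u=x\wedge y$ (resp.\ $u=x\vee y$).
\item[\rm (b)] $\calL^\uparrow_s$ and $\calL^\downarrow_s$ are modular semilattices and contain $I(x,y)$ whenever they contain $x,y$. In each of them $v=\mu(s,\cdot)$ satisfies $\mu(x,y)=v(x)+v(y)-2v(x\wedge y)$, and $v(x)+v(y)=v(x\wedge y)+v(x\vee y)$ if the join exists.
\item[\rm (c)] If $s=p\wedge q$ then $I(p,q)$ consists of those joins $u=a\vee b$ with $a\in[s,p]$, $b\in[s,q]$ that exist. Here $a=u\wedge p$ and $b=u\wedge q$.
\item[\rm (d)] For any $p,q$, order $I(p,q)$ by declaring $x$ below $y$ if $x\in I(p,y)$. This gives a modular lattice. Its meet $x\wedge_{pq}y$ is the unique median of $p,x,y$, and its join $x\vee_{pq}y$ is the unique median of $q,x,y$.
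\end{itemize}
\end{lemma}

\myparagraph{Submodular functions}
Let $\calL$ be one of the semilattices in (b). For $p,q\in\calL$ let $s=p\wedge q$ and $v=\mu(s,\cdot)$. For all but finitely many $\theta\in[0,1]$, the expression $(1-\theta)v(u\wedge p)+\theta v(u\wedge q)$ has a unique maximizer $u\in I(p,q)$, denoted $p\vee_\theta q$. Function $f:\calL\to\overline\RR$ is {\em submodular} if
\begin{equation}\label{eq:submodular}
f(p)+f(q)\ge f(p\wedge q)+\int_0^1f(p\vee_\theta q)\,d\theta\qquad\forall p,q\in\calL .
\end{equation}
If $p\vee q$ exists then the integral equals $f(p\vee q)$. An incomparable pair $p,q$ is {\em antipodal} if $v(a)/v(p)+v(b)/v(q)\le1$ for all $a\in[s,p]$, $b\in[s,q]$ that have a join.

\begin{theorem}[{\cite[Theorem 3.5]{Hirai0ext}}]\label{th:special}
Function $f:\calL\to\RR$ is submodular if and only if~\eqref{eq:submodular} holds for pairs that have a join, and $\frac{f(p)-f(s)}{v(p)}+\frac{f(q)-f(s)}{v(q)}\ge0$ for antipodal pairs.
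\end{theorem}

\myparagraph{$L$-convex functions}
An {\em extended modular complex} is a modular complex with a reflexive relation $\sqsubseteq$ that contains the edges, is contained in $\preceq$, and has the following properties. If $p\sqsubseteq q$ and $p\preceq a\preceq b\preceq q$, then $a\sqsubseteq b$. Each set $\{q\mid p\sqsubseteq q\}$ is closed under existing joins, and each set $\{p\mid p\sqsubseteq q\}$ under existing meets. Hirai's setting corresponds to the smallest such relation. The largest one is $\preceq$, and in that case we call the complex {\em full}. Vertices $p,q$ are {\em related} if $p\sqsubseteq q$ or $q\sqsubseteq p$. A set of vertices is {\em connected} if it is connected in the graph of related pairs. On a Cartesian product, $\sqsubseteq$ is defined componentwise.

The {\em 2-subdivision} $\Gamma^\ast$ is the Hasse diagram of $\{[a,b]\mid a\sqsubseteq b\}$ under inclusion, weighted so that its metric is $\mu^\ast([a,b],[a',b'])=\mu(a,a')+\mu(b,b')$. It is a modular complex, always regarded as full, and $(\Gamma\times\Gamma')^\ast=\Gamma^\ast\times\Gamma'^\ast$~\cite{DK}. Put $f^\ast([a,b])=f(a)+f(b)$. Function $f$ is {\em $L$-convex} if $\dom f=\{p\mid f(p)<\infty\}$ is connected and $f^\ast$ is submodular on $\calL^\uparrow_{[p,p]}(\Gamma^\ast)$ for every $p$.

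\begin{theorem}[{\cite[Sections 3 and 5.5]{DK}}]\label{th:DK}
{\rm (a)} $L$-convexity is preserved by nonnegative combinations, by adding a dummy factor to the complex, and by fixing the argument in one factor. The metric $\mu$ is $L$-convex on $\Gamma\times\Gamma$.
{\rm (b)} An $L$-convex function is submodular on the lattice $[p,q]$ whenever $p\sqsubseteq q$.
{\rm (c)} The set of minimizers of an $L$-convex function is connected.
\end{theorem}

In a full complex, $\calL^\uparrow_{[p,p]}(\Gamma^\ast)=\calL^\downarrow_p\times\calL^\uparrow_p$, and $f^\ast$ is a sum of functions of the two factors. Thus~\cite[Lemma 3.7]{Hirai0ext} gives the following.

\begin{lemma}\label{lem:full}
A function on a full complex is $L$-convex if its domain is connected and it is submodular on all $\calL^\uparrow_p$ and $\calL^\downarrow_p$.
\end{lemma}

\section{Schedules and straight paths}\label{sec:schedules}
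A point $x\in K(\Gamma)$ is determined by the distribution of $x(\theta)$ for uniform $\theta$. The distributions that arise are those supported on a set of pairwise related vertices; we call such a set a {\em simplex}. In this way $K(\Gamma)$ becomes a simplicial complex in $\RR^V$, which gives the meaning of ``piecewise linear''. Note that $K(\Gamma\times\Gamma')=K(\Gamma)\times K(\Gamma')$, and that $\hat\mu$ on the product is the sum of the two metrics.

To move from $p$ to $q$ inside $K(\Gamma)$ we specify how the lowest and the highest vertex of the support move, and interpolate between them.

\begin{definition}
A {\em schedule} from $p$ to $q$ consists of two shortest subpaths $(a_0,\ldots,a_k)$ and $(b_0,\ldots,b_k)$ from $p$ to $q$ with $a_i\sqsubseteq b_i$ for all $i$, and of times $0\le t_1\le\ldots\le t_k\le1$. For $i,j\in[k]$ put
\begin{equation}\label{eq:w}
w_{ij}=\tfrac12\big[\mu(a_{i-1},b_j)+\mu(a_i,b_{j-1})-\mu(a_i,b_j)-\mu(a_{i-1},b_{j-1})\big].
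\end{equation}
A schedule is {\em optimal} if, among all schedules from $p$ to $q$, it maximizes
\[
H=\sum_{i,j\,:\,w_{ij}>0}w_{ij}\log|t_i-t_j|\ \in[-\infty,0].
\]
\end{definition}

We think of {\em step} $i$, from $[a_{i-1},b_{i-1}]$ to $[a_i,b_i]$, as taking place at time $t_i$. The number $w_{ij}$ is nonnegative. It measures the part of the way from $p$ to $q$ that the lower vertex covers in step $i$ and the upper vertex covers in step $j$. For fixed subpaths, $H$ is a concave function of the times.

\begin{theorem}\label{th:formula}
For any $p,q\in V$ an optimal schedule exists. For every optimal schedule, the straight path from $p$ to $q$ is $t\mapsto\gamma(t,\cdot)$, where
\begin{equation}\label{eq:gamma}
\gamma(t,\theta)={\bigvee}_{\!pq}\big\{a_i\wedge_{pq}b_j\ \big|\ (1-\theta)t_i+\theta t_j\le t\big\}
\end{equation}
and the empty join is $p$. In particular, $p\circ_\theta q=\gamma(1/2,\theta)$ for almost all $\theta$.
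\end{theorem}

\myparagraph{Examples}
In a full modular lattice one can go through $[p\wedge q,p\vee q]$ with times $0,1$, which gives $H=0$. Then $p\circ_\theta q$ equals $p\wedge q$ for $\theta<1/2$ and $p\vee q$ for $\theta>1/2$, and Theorem~\ref{th:main}(c) is submodularity. On a directed path with unit weights and the smallest relation, the edges must be traversed one after another, and $H$ is largest when they receive equal time. This gives~\eqref{eq:Lnatural}.

In general $\omega_\Gamma$ can be irrational even for unit weights. Let $\Gamma$ be the lattice of down-sets of the poset on $\{A,B,C,D,E\}$ generated by $A<C<E$, $A<D$ and $B<E$. Take the smallest relation, for which $a\sqsubseteq b$ means that $a\subseteq b$ and $b\setminus a$ is an antichain. A schedule from the bottom $p$ to the top $q$ assigns to each element the time interval during which it lies in $b\setminus a$. These intervals must respect the order. The optimal ones are $[0,s]$, $[0,s']$, $[s,s']$, $[s,1]$, $[s',1]$, where $ss'(s'-s)(1-s)(1-s')$ is maximal. Hence $s=1-s'=(5-\sqrt5)/10$, and $B\in p\circ_\theta q$ with probability $1/(2s')=(5-\sqrt5)/4$.

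\myparagraph{Further properties of $L$-convex functions}
The next theorem is used in the proof of Theorem~\ref{th:main}. For the smallest relation it is due to Hirai~\cite[Proposition 4.9]{HiraiL}.

\begin{theorem}\label{th:subdivision}
If $f$ is $L$-convex on an extended modular complex $\Gamma$, then $f^\ast$ is $L$-convex on $\Gamma^\ast$.
\end{theorem}

The last two results are consequences of Theorems~\ref{th:main} and~\ref{th:formula}.

\begin{corollary}\label{cor:monotone}
A function that is $L$-convex on $(\Gamma,\sqsubseteq)$ is $L$-convex on $(\Gamma,\preceq)$. It need not be $L$-convex for a relation between $\sqsubseteq$ and $\preceq$.
\end{corollary}

\begin{corollary}\label{cor:SDA}
Let $\eta$ be the smallest edge weight of $\Gamma$ divided by its diameter. If $f$ is $L$-convex on $\Gamma^n$ and $x\in\dom f$, then some $y$ related to $x$ satisfies
$f(y)-\min f\le(1-\eta/2)(f(x)-\min f)$.
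\end{corollary}

Steepest descent moves from $x$ to the best related vertex. For integer-valued $f$ it therefore stops after $O(\eta^{-1}\log(2+f(x)-\min f))$ iterations.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}
We use convexity of the classical Lov\'asz extension in the following form.

\begin{lemma}[\cite{Lovasz,Murota}]\label{lem:lovasz}
Let $\mathcal R$ be a family of subsets of a finite set $E$ that contains $\varnothing,E$ and is closed under union and intersection. Let $\varphi:\mathcal R\to\RR$ be submodular. Let $\xi_e(t)\in[\alpha,\beta]$, $e\in E$, be affine functions of $t$ on an interval, such that $\{e\mid\xi_e(t)\le\theta\}\in\mathcal R$ for all $t$ and almost all $\theta$. Then $\int_\alpha^\beta\varphi(\{e\mid\xi_e(t)\le\theta\})\,d\theta$ is convex in $t$. The same holds with $\ge$ in place of $\le$.
\end{lemma}

The next lemma is Birkhoff's theorem on two chains in a modular lattice~\cite{Birkhoff}, with distances added. We call elements of $[k]\times[k']$ {\em cells} and order them componentwise.

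\begin{lemma}\label{lem:grid}
Let $(a_0,\ldots,a_k)$ and $(b_0,\ldots,b_{k'})$ be shortest subpaths from $p$ to $q$, and define $w_{ij}$ by~\eqref{eq:w}. For a down-set $A$ of cells put $\iota(A)=\bigvee_{pq}\{a_i\wedge_{pq}b_j\mid(i,j)\in A\}$. Then $w_{ij}\ge0$, the map $\iota$ is a lattice homomorphism into $I(p,q)$, and
\begin{equation}\label{eq:isometry}
\mu(\iota(A),\iota(A'))=w(A\triangle A'),
\end{equation}
where $w(\cdot)$ is the total weight of a set of cells and $\triangle$ is the symmetric difference.
\end{lemma}
\begin{proof}
We drop the subscript $pq$ and put $v=\mu(p,\cdot)$. Since meets and joins are medians,
\[
2v(x\wedge y)=v(x)+v(y)-\mu(x,y),\qquad 2v(x\vee y)=v(x)+v(y)+\mu(x,y).
\]
We show $v(\iota(A))=w(A)$ by induction on the number of maximal cells of $A$. For a rectangle this follows by summing~\eqref{eq:w}. Otherwise let $(i,j)$ and $(i',j')$ be the maximal cells with the largest and the second largest first coordinate. Let $A'$ be generated by the maximal cells other than $(i,j)$. Then $a_{i'}\wedge b_j\le\iota(A')\le a_{i'}$, so $\iota(A')\wedge a_i\wedge b_j=a_{i'}\wedge b_j$. Hence $v(\iota(A))=w(A')+v(a_i\wedge b_j)-v(a_{i'}\wedge b_j)=w(A)$.

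The map $\iota$ preserves joins, so it is monotone and $w_{ij}\ge0$. Elements $\iota(A\cap A')\le\iota(A)\wedge\iota(A')$ have the same value of $v$, so they coincide. Finally, $\mu(x,y)=v(x\vee y)-v(x\wedge y)$ gives~\eqref{eq:isometry}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:subdivision}: 2-subdivision}
We check the conditions of Lemma~\ref{lem:full} for $f^\ast$. Each interval $[a,b]\in\dom f^\ast$ contains $[a,a]$ and $[b,b]$, so connectivity of $\dom f$ gives connectivity of $\dom f^\ast$. The inequalities~\eqref{eq:submodular} for $\calL^\uparrow_{[a,b]}$ are among those for $\calL^\uparrow_{[a,a]}$, so they hold.

It remains to treat $\calL^\downarrow_{[p,q]}$, the set of subintervals of $[p,q]$ under reverse inclusion. Take $P=[a,b]$ and $Q=[a',b']$ in it, both in $\dom f^\ast$. Their meet is $S=[a\wedge a',b\vee b']$. Put
\[
c=a\vee a',\qquad e=b\wedge b',\qquad U_1=[c\wedge b,\,a\vee e],\qquad U_2=[c\wedge b',\,a'\vee e].
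\]
We have $c\wedge b=a\vee(a'\wedge b)\preceq a\vee e$. Also $c\wedge b\in[a,c]\subseteq I(a,a')$ and $a\vee e\in[e,b]\subseteq I(b,b')$. Thus $U_1\in I(P,Q)$, and similarly $U_2\in I(P,Q)$.

For $U=[x,y]\in I(P,Q)$ let $\alpha(U),\beta(U)$ be the distances from $S$ to the meets of $U$ with $P$ and with $Q$. Then $\alpha(U)+\beta(U)=\mu^\ast(S,U)=\mu(a\wedge a',b\vee b')-\mu(x,y)$. Since $x\in I(a,a')$ and $y\in I(b,b')$, we have $x\preceq c$ and $y\succeq e$. Therefore
\[
\mu(x,y)\ge\mu(x,x\vee e)=\mu(x\wedge e,e)\ge\mu(c\wedge e,e),
\]
with equality for $U_1$. So $U_1$ maximizes $\alpha+\beta$. It also maximizes $\alpha$, because $U_1\subseteq P$. Hence $P\vee_\theta Q=U_1$ for almost all $\theta<1/2$. By symmetry $P\vee_\theta Q=U_2$ for almost all $\theta>1/2$.

Function $f$ is submodular on $[p,q]$. Add its inequalities for the pairs $(b,b')$, $(a',e)$ and $(a,a'\wedge b)$; taken in this order, they also show that all terms are finite. The result is
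\[
f^\ast(P)+f^\ast(Q)\ge f^\ast(S)+f(c\wedge b)+f(a'\vee e).
\]
Exchange $P$ and $Q$ and average the two inequalities. The right-hand side becomes $f^\ast(S)+\frac12f^\ast(U_1)+\frac12f^\ast(U_2)$, which proves~\eqref{eq:submodular}. \qed

\medskip
Subdivision does not change the space $K(\Gamma)$. Indeed, the formula $x^\ast(\theta)=[x(\frac{1-\theta}2),x(\frac{1+\theta}2)]$ defines a bijection $K(\Gamma)\to K(\Gamma^\ast)$, and
\begin{equation}\label{eq:fold}
\widehat{f^\ast}(x^\ast)=2\hat f(x),\qquad\widehat{\mu^\ast}(x^\ast,y^\ast)=2\hat\mu(x,y).
\end{equation}
We identify the two spaces; they have the same straight paths. A point whose probabilities are multiples of $2^{-m}$ becomes a vertex after $m$ subdivisions. We call such points {\em dyadic}.

\subsection{Unimodal functions and opposite directions}
In this subsection $\Lambda$ is a full complex with metric $\mu$. A {\em tilt} is a nonnegative combination of the functions $\mu_u=\mu(\cdot,u)$. We call a finite-valued function $g$ on $\Lambda$ {\em unimodal} if $\argmin(g+h)$ is connected for every tilt $h$. By Theorem~\ref{th:DK}, finite-valued $L$-convex functions are unimodal. If $g$ is unimodal, then the minimizers of $g+h$ over any set $I(p,q)$ are also connected, since we may add a large multiple of $\mu_p+\mu_q$.

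\begin{lemma}\label{lem:square}
A unimodal function $g$ is submodular on every lattice $[x,y]$.
\end{lemma}
\begin{proof}
Let $p,q\in[x,y]$, $s=p\wedge q$ and $u=p\vee q$. Take maximal chains $(p_i)$ in $[s,p]$ and $(q_j)$ in $[s,q]$. By modularity the joins $p_i\vee q_j$ form a grid of 4-cycles, and the inequality for $p,q$ is the sum of the inequalities for these 4-cycles. So we may assume that $p$ and $q$ cover $s$. Then $I(p,q)=\{p,q,s,u\}$.

Up to an additive constant, every function $h$ on this set with $h(p)+h(q)=h(s)+h(u)$ is a nonnegative combination of $\mu_p,\mu_q,\mu_s,\mu_u$. If $g(p)+g(q)<g(s)+g(u)$, we can therefore tilt $g$ so that $g(p)=g(q)<g(s)=g(u)$. But $\{p,q\}$ is not connected.
\end{proof}

A {\em direction at $s$} is a nonincreasing family $X=(p_r)_{r>0}$ in $\calL^\uparrow_s$ with $p_r=s$ for large $r$. Its {\em top} is the value of $p_r$ for small $r$. With $v=\mu_s$, put
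\[
\partial g(X)=\int_0^\infty\big(g(p_r)-g(s)\big)\,dr,\qquad X[a]=\int_0^\infty v(p_r\wedge a)\,dr .
\]

\begin{definition}
Directions $X,Y$ at $s$ with tops $p,q$ are {\em opposite} if $p\wedge q=s$ and $\partial\mu_u(X)+\partial\mu_u(Y)\ge0$ for all $u\in I(p,q)$.
\end{definition}

Lemma~\ref{lem:known}(b) gives $\partial\mu_u(X)=X[p]-2X[u\wedge p]$. The cases $u=p$ and $u=q$ thus force $X[p]=Y[q]$. By Lemma~\ref{lem:known}(c), the inequalities in the definition are equivalent to
\begin{equation}\label{eq:hall}
X[a]+Y[b]\le X[p]=Y[q]\qquad\text{for all $a\in[s,p]$, $b\in[s,q]$ that have a join.}
\end{equation}
The following lemma is the core of the paper.

\begin{lemma}\label{lem:opposite}
If $g$ is unimodal and $X,Y$ are opposite, then $\partial g(X)+\partial g(Y)\ge0$.
\end{lemma}
\begin{proof}
Let $X=(p_r)$ and $Y=(q_r)$ be directions at $s$ with tops $p,q$. We use induction on $\mu(p,q)$, for all $s$ simultaneously. If $X[p]=0$ then $p=q=s$ and there is nothing to prove. Otherwise rescale $r$ so that $X[p]=Y[q]=1$, and add a constant to $g$ so that $g(s)=0$.

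\myparagraph{Case 1: $X[a]+Y[b]=1$ for a pair in~\eqref{eq:hall} with $a\ne s$ and $b\ne s$.}
We pass from $X$ to $Y$ by a detour through $[s,a\vee b]$. For $t\in\RR$ define $G(t)=\int_0^\infty g(z(t,r))\,dr$, where
\[
z(t,r)=\begin{cases}
(p_{r/(1-t)}\wedge a)\vee p_{r/|t|}&\text{if }t\le0,\\
(p_{r/(1-t)}\wedge a)\vee(q_{r/t}\wedge b)&\text{if }0\le t\le1,\\
q_{r/(t-1)}\vee(q_{r/t}\wedge b)&\text{if }t\ge1,
\end{cases}
\]
and $p_{r/0}=q_{r/0}=s$. The ratio $G(t)/|t|$ tends to $\partial g(X)$ as $t\to-\infty$, and to $\partial g(Y)$ as $t\to+\infty$. It thus suffices to show that $G$ is convex.

First, $G$ is convex on each of the three ranges. Let $s=c_0\prec\ldots\prec c_k=p$ be the values of $X$, and let $\rho_i=\sup\{r\mid p_r\succeq c_i\}$ for $i\in[k]$. Apply Lemma~\ref{lem:grid} to this chain and to $(s,a,p)$. For $t\le0$ and almost all $r$ we have $z(t,r)=\iota(A)$, where $A$ consists of the cells $(i,1)$ with $r\le(1-t)\rho_i$ and the cells $(i,2)$ with $r\le-t\rho_i$. These thresholds are affine in $t$, so Lemmas~\ref{lem:lovasz} and~\ref{lem:square} give convexity. The range $t\ge1$ is symmetric. For the middle range, note that $(a',b')\mapsto a'\vee b'$ is a lattice embedding of $[s,a]\times[s,b]$ into the modular lattice $[s,a\vee b]$, because $a\wedge b=s$. Thus $g$ induces a submodular function on the product of the chains $(p_r\wedge a)$ and $(q_r\wedge b)$, and Lemma~\ref{lem:lovasz} applies again.

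Next we examine $t=0$; the point $t=1$ is symmetric. Consider the directions $X'=(a\vee p_r)$ and $Y'=(a\vee(q_r\wedge b))$ at $a$. Choose $\delta>0$ with $p_{2\delta}=p$, and let $|t|$ be small. For $r\le\delta$ the first term of the join defining $z(t,r)$ equals $a$. For $r\ge\delta$ the second term equals $s$. Hence
\[
G(t)=(1-t)\int_0^\infty g(p_r\wedge a)\,dr+\begin{cases}|t|\,\partial g(X')&\text{if }t\le0,\\ t\,\partial g(Y')&\text{if }t\ge0,\end{cases}
\]
and we need $\partial g(X')+\partial g(Y')\ge0$. The tops of $X',Y'$ are $p$ and $a\vee b$. Their meet is $a$, and their distance is $v(p)-v(a)+v(b)<\mu(p,q)$. Every element of $[a,a\vee b]$ has the form $a\vee b'$ with $b'\in[s,b]$. For such $b'$ and for $a'\in[a,p]$, the modular law gives
\[
X'[a']=X[a']-X[a],\qquad Y'[a\vee b']=Y[b'].
\]
In particular $X'[p]=1-X[a]=Y'[a\vee b]$. If $a'$ and $a\vee b'$ have a join, then so do $a'$ and $b'$, and~\eqref{eq:hall} yields $X'[a']+Y'[a\vee b']\le1-X[a]$. So $X',Y'$ are opposite, and the induction hypothesis applies.

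\myparagraph{Case 2: the general case.}
Suppose that $\partial g(X)+\partial g(Y)<0$. We view a direction as a measure on a chain above $s$, the mass of $c\ne s$ being the length of $\{r\mid p_r=c\}$. Both $\partial g(X)$ and $X[a]$ are linear in this measure. Let $E_c$ be the direction with mass $1/v(c)$ at $c$. Then $X$ is a convex combination of directions $E_c$ over its chain, and the same holds for $Y$. Hence there are $c,d$ in the two chains with $\partial g(E_c)+\partial g(E_d)<0$.

We claim that $E_c,E_d$ are opposite. Move linearly from $(X,Y)$ to $(E_c,E_d)$. Along this segment the sum of the two values of $\partial g$ stays negative, the normalization is preserved, and the tops are $p,q$ except possibly at the end. Suppose that~\eqref{eq:hall} fails at the end. At the last point where it holds, one of the inequalities that fail later is tight. That inequality has $a\ne s$ and $b\ne s$, since the others hold throughout. This contradicts Case 1 and proves the claim.

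By the induction hypothesis we must have $(c,d)=(p,q)$. Thus $E_p,E_q$ are opposite and
\begin{equation}\label{eq:negative}
g(p)/v(p)+g(q)/v(q)<0 .
\end{equation}
On $I(p,q)$ put $\ell(u)=v(u\wedge p)-v(u\wedge q)$. There we have $\mu_q=v(q)+\ell$ and $\mu_p=v(p)-\ell$. So for every real $\kappa$ the minimizers of $g_\kappa=g+\kappa\ell$ over $I(p,q)$ form a connected set. Let $\kappa_0$ satisfy $g_{\kappa_0}(p)=g_{\kappa_0}(q)$. By~\eqref{eq:negative}, this common value is negative.

For very negative $\kappa$ the only minimizer is $p$. Let $\kappa\le\kappa_0$ be the first value at which a second minimizer appears. By connectivity, some $p'\in I(p,q)-\{p\}$ is comparable with $p$ and satisfies
\[
g_\kappa(p')=g_\kappa(p)\le g_{\kappa_0}(p)<0=g_\kappa(s).
\]
We cannot have $p'\succ p$, since then $p'=p\vee b$ with $b\ne s$, contrary to~\eqref{eq:hall}. Hence $s\prec p'\prec p$, and
\[
\partial g(E_{p'})=\frac{g_\kappa(p)}{v(p')}-\kappa<\frac{g_\kappa(p)}{v(p)}-\kappa=\partial g(E_p).
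\]
The argument for the claim, applied to the segment from $(E_p,E_q)$ to $(E_{p'},E_q)$, shows that $E_{p'},E_q$ are opposite. They have a negative sum and $\mu(p',q)<\mu(p,q)$, contradicting the induction hypothesis.
\end{proof}

\begin{corollary}\label{cor:unimodal}
{\rm (a)} A unimodal function is submodular on all $\calL^\uparrow_s$ and $\calL^\downarrow_s$, and so is $L$-convex on $\Lambda$.
{\rm (b)} Every $L$-convex function $g\not\equiv\infty$ on $\Lambda$ is a nondecreasing limit of finite-valued $L$-convex functions.
\end{corollary}
\begin{proof}
(a) If $p,q$ is an antipodal pair, then $E_p,E_q$ are opposite directions at $p\wedge q$. Lemmas~\ref{lem:square} and~\ref{lem:opposite} thus verify the conditions of Theorem~\ref{th:special} on $\calL^\uparrow_s$. For $\calL^\downarrow_s$, reverse the orientation. Now use Lemma~\ref{lem:full}.

(b) The functions $g_C(x)=\min_y(g(y)+C\mu(x,y))$ increase to $g$ as $C\to\infty$. For a tilt $h$, the function $g(y)+C\mu(x,y)+h(x)$ is $L$-convex on $\Lambda\times\Lambda$. Its minimizers form a connected set, whose projection is $\argmin(g_C+h)$. So $g_C$ is unimodal, and (a) applies.
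\end{proof}

\subsection{Convexity along an optimal schedule}\label{sec:optimal}
Fix distinct vertices $p,q$ of $\Gamma$. A step $l$ with $(a_l,b_l)=(a_{l-1},b_{l-1})$ has zero weights in row $l$ and column $l$, and can be deleted. If $t_l=t_{l+1}$, then deleting the pair $(a_l,b_l)$ merges two rows and two columns. Neither operation changes $H$ or~\eqref{eq:gamma}.

Without empty steps there are finitely many pairs of subpaths, and $H$ is upper semicontinuous in the times. So an optimal schedule exists. Its value is finite: we can follow a shortest $p$-$q$ path, moving only one of $a,b$ in each step and using distinct times. We fix an optimal schedule with no empty steps and with $t_1<\ldots<t_k$. Then $w_{ll}=0$ for all $l$. Also $t_1=0$ and $t_k=1$, since otherwise stretching the times would increase $H$.

By~\eqref{eq:isometry}, $\iota(A)$ depends only on the cells of $A$ that have positive weight. We discard all other cells, including the diagonal ones. Then $\gamma(t,\theta)=\iota(A(t,\theta))$, where
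\[
A(t,\theta)=\{(i,j)\mid(1-\theta)t_i+\theta t_j\le t\}.
\]
As $\theta$ grows, cell $(i,j)$ enters or leaves this set at most once, at the threshold $\xi_{ij}(t)=(t-t_i)/(t_j-t_i)$. Let $t\in[t_l,t_{l+1})$. By~\eqref{eq:isometry}, the values $\gamma(t,\theta)$ form a shortest subpath from $\gamma(t,0)=a_l$ to $\gamma(t,1)=b_l$. Since $a_l\sqsubseteq b_l$, Lemma~\ref{lem:known}(a) shows that $\gamma(t)=\gamma(t,\cdot)$ belongs to $K(\Gamma)$. The thresholds are affine in $t$, so $\gamma$ is a continuous piecewise linear path from $p$ to $q$.

\begin{proposition}\label{prop:convex}
Let $\Gamma'$ be an extended modular complex, let $z\in K(\Gamma')$, and let $f$ be a finite-valued $L$-convex function on $\Gamma\times\Gamma'$. Then $F(t)=\hat f(\gamma(t),z)$ is convex.
\end{proposition}
\begin{proof}
We start with the following claim.
\begin{itemize}
\item[($\star$)] {\em If the sets $A(t,\alpha)$ and $A(t,\beta)$ are constant on an interval of times, then $\int_\alpha^\beta f(\gamma(t,\theta),z(\theta))\,d\theta$ is convex on this interval.}
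\end{itemize}
Denote the two sets by $A,B$. Let $\mathcal R$ consist of those $Z\subseteq A\triangle B$ for which $A\triangle Z$ is a down-set. The cellwise majority of three down-sets is a down-set. Taking $A$ or $B$ as one of the three shows that $\mathcal R$ is closed under intersection and union. By~\eqref{eq:isometry} and Lemma~\ref{lem:known}(a), the map $Z\mapsto\iota(A\triangle Z)$ is a lattice homomorphism from $\mathcal R$ to $([\iota(A),\iota(B)],\preceq)$. By Theorem~\ref{th:DK}(b), $f$ thus induces a submodular function on the product of $\mathcal R$ with the chain of values of $z$. The cells of $A\triangle B$ have affine thresholds in $[\alpha,\beta]$, the other cells do not switch, and the thresholds of $z$ are constant. Lemma~\ref{lem:lovasz} gives ($\star$).

With $(\alpha,\beta)=(0,1)$ we see that $F$ is convex on each $(t_l,t_{l+1})$. It remains to prove convexity near $t_l$ for $1<l<k$.

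\myparagraph{Reduction to two directions}
At time $t_l$, the cells with threshold $0$ are those of row $l$, and the cells with threshold $1$ are those of column $l$. Choose $\delta\in(0,1/4)$ so that no other threshold lies within $2\delta$ of $0$ or $1$, and so that $z$ takes constant values $z_0$ on $(0,\delta)$ and $z_1$ on $(1-\delta,1)$. By ($\star$), the contribution of $\theta\in[\delta,1-\delta]$ to $F$ is convex near $t_l$. The remaining contribution is
\[
R(t)=\int_0^\delta g\big([\gamma(t,\theta),\gamma(t,1-\theta)]\big)\,d\theta,\qquad\text{where }g([a,b])=f(a,z_0)+f(b,z_1).
\]
Function $g$ is $f^\ast$ with the second argument fixed to $[z_0,z_1]$. By Theorem~\ref{th:subdivision} it is $L$-convex on $\Gamma^\ast$, and hence unimodal.

The vertex $S=[\gamma(t,\delta),\gamma(t,1-\delta)]$ of $\Gamma^\ast$ is constant for $t$ near $t_l$. Substituting $\theta=\varepsilon r$, we get for small $\varepsilon>0$
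\[
R(t_l-\varepsilon)=\delta g(S)+\varepsilon\,\partial g(X),\qquad R(t_l+\varepsilon)=\delta g(S)+\varepsilon\,\partial g(Y).
\]
Here $X=(P_r)$ and $Y=(Q_r)$ are directions at $S$, described for almost all $r$ as follows.
\begin{itemize}
\item To get $P_r$ from $S$, remove cell $(l,j)$ from the lower end and cell $(j,l)$ from the upper end, for each $j<l$ with $r<1/(t_l-t_j)$.
\item To get $Q_r$ from $S$, add cell $(l,j)$ to the lower end and cell $(j,l)$ to the upper end, for each $j>l$ with $r<1/(t_j-t_l)$.
\end{itemize}
By Lemma~\ref{lem:opposite}, it suffices to show that $X$ and $Y$ are opposite.

\myparagraph{Using optimality}
The tops of $X,Y$ are $P=[a_{l-1},b_{l-1}]$ and $Q=[a_l,b_l]$. They differ from $S$ in disjoint sets of cells. So $S\in I(P,Q)$ by~\eqref{eq:isometry}, and therefore $S=P\wedge Q$.

Let $U=[u,u']\in I(P,Q)$. Then $u\in I(a_{l-1},a_l)$, $u'\in I(b_{l-1},b_l)$ and $u\sqsubseteq u'$. We obtain a new schedule by splitting step $l$ into a step $l'$ from $P$ to $U$ at time $t_l-\varepsilon$ and a step $l''$ from $U$ to $Q$ at time $t_l+\varepsilon$. By~\eqref{eq:w}, the weight of each old cell is the sum of the weights of its parts. In particular, all four parts of $(l,l)$ have weight zero. For $j\ne l$ put $c'_j=w_{l'j}+w_{jl'}$ and $c''_j=w_{l''j}+w_{jl''}$. The value $H(\varepsilon)$ of the new schedule is at most the optimum $H(0)$, so
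\begin{equation}\label{eq:derivative}
H'(0)=\sum_{j\ne l}\frac{c''_j-c'_j}{t_l-t_j}\le0 .
\end{equation}
Now apply~\eqref{eq:isometry} in the refined grid. There $u$ corresponds to the rows up to $l'$, and $u'$ to the columns up to $l'$. The removal for an index $j<l$ in the description of $P_r$ changes the distance to $U$ by $c'_j-c''_j$. The addition for an index $j>l$ in the description of $Q_r$ changes it by $c''_j-c'_j$. Integrating over $r$ and using~\eqref{eq:derivative}, we get
\[
\partial\mu^\ast_U(X)+\partial\mu^\ast_U(Y)=\sum_{j<l}\frac{c'_j-c''_j}{t_l-t_j}+\sum_{j>l}\frac{c''_j-c'_j}{t_j-t_l}=-H'(0)\ge0 .\qedhere
\]
\end{proof}

Taking $f=\mu$ shows that $\gamma$ is straight. Taking a single vertex for $\Gamma'$ shows that the Lov\'asz extension of every finite-valued $L$-convex function on $\Gamma$ is convex along $\gamma$.

\subsection{Proofs of Theorems~\ref{th:straight} and~\ref{th:formula}: straight paths}

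\begin{lemma}\label{lem:unique}
Let $\gamma,\sigma$ be straight paths in $K(\Gamma)$, with $\sigma$ piecewise linear. Then $\hat\mu(\gamma(t),\sigma(t))$ is convex in $t$. In particular, if they have the same ends then $\gamma=\sigma$.
\end{lemma}
\begin{proof}
Fix $t_0\in(0,1)$ and put $h(s,t)=\hat\mu(\gamma(t_0+s),\sigma(t_0+t))$. By continuity it suffices to show that $\Delta=h(\varepsilon,\varepsilon)+h(-\varepsilon,-\varepsilon)-2h(0,0)$ is nonnegative for all small $\varepsilon>0$. Function $h$ is continuous and convex in each argument. Let $a^-\le a^+$ be the one-sided derivatives of $h(\cdot,0)$ at $0$, and let $b^-\le b^+$ be those of $h(0,\cdot)$. Put $D=(b^+-b^-)-(a^+-a^-)$.

The convex functions $h(\cdot,\pm\varepsilon)$ converge to $h(\cdot,0)$ as $\varepsilon\to0$. So their slopes on $[-\varepsilon,\varepsilon]$ lie in $[a^--o(1),a^++o(1)]$. This gives
\[
\Delta\ge h(0,\varepsilon)+h(0,-\varepsilon)-2h(0,0)-\varepsilon(a^+-a^-+o(1))\ge\varepsilon(D-o(1)),
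\]
which suffices if $D>0$. Now exchange the roles of the arguments. Since $\hat\mu$ and $\sigma$ are piecewise linear, the slopes of all functions $h(s,\cdot)$ belong to one finite set. The error term therefore vanishes for small $\varepsilon$, and we get $\Delta\ge-\varepsilon D$. This suffices if $D\le0$.
\end{proof}

Together with Section~\ref{sec:optimal}, the lemma proves Theorem~\ref{th:formula}; the case $p=q$ is trivial.

We turn to Theorem~\ref{th:straight}. The metric $\mu$ is submodular on a product of two simplices. Hence, by Lemma~\ref{lem:lovasz}, the line segment between two distributions on a common simplex is straight. Let $\gamma$ be any straight path. If $\gamma(s)$ and $\gamma(t)$ are supported on a common simplex, then Lemma~\ref{lem:unique} shows that $\gamma$ is affine on $[s,t]$. There are finitely many simplices, so $\gamma$ is piecewise linear. Lemma~\ref{lem:unique} thus applies to any two straight paths, and uniqueness follows.

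Dyadic points are vertices of an iterated subdivision, so they are joined by straight paths. For arbitrary $x,y$, take straight paths $\gamma_m$ between dyadic points converging to $x$ and $y$. By Lemma~\ref{lem:unique}, the distance between two such paths is largest at an end. So $\gamma_m$ converges uniformly, and the limit is a straight path from $x$ to $y$. \qed

\section{VCSP proofs}\label{sec:VCSP}

\subsection{Proof of Theorem~\ref{th:main}}
A pair of straight paths is a straight path in the product. By uniqueness, $\circ_\theta$ acts componentwise. We may assume that $f\not\equiv\infty$. The implication (b)$\Rightarrow$(c) is immediate.

\myparagraph{(a)$\Rightarrow$(b)}
Suppose first that $f$ is finite-valued. By Theorem~\ref{th:subdivision}, equation~\eqref{eq:fold} and Proposition~\ref{prop:convex}, $\hat f$ is convex along straight paths with dyadic ends. Every straight path is a uniform limit of these, and $\hat f$ is continuous, so (b) follows. In general, $f^\ast$ is $L$-convex on the full complex $\Gamma^\ast$. By Corollary~\ref{cor:unimodal}(b) it is a nondecreasing limit of finite-valued $L$-convex functions on $\Gamma^\ast$. Convexity passes to the limit.

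\myparagraph{(c)$\Rightarrow$(a)}
We begin with three observations. Note that $\mu$ satisfies (c) on $\Gamma\times\Gamma$, by the implications already proved.

{\em (i) Let $Z$ be a set of vertices. Suppose that for all $p,q\in Z$ there is $z\in K(\Gamma)$ supported in $Z$ with $\hat\mu(z,p),\hat\mu(z,q)\le\mu(p,q)/2$. Then $Z$ is connected.} We connect distinct $p,q\in Z$ by induction on $\mu(p,q)$. The support of $z$ lies in $I(p,q)$. If it contains a third vertex, we use the induction hypothesis twice. Otherwise it equals $\{p,q\}$, so $p$ and $q$ are related.

{\em (ii) On $K(\Gamma)$, the metric $\hat\mu$ equals the earthmover distance $W$}, that is, the least expected distance over all couplings. Indeed, $\mu$ is submodular on a product of two simplices, so uncrossing turns any coupling into the monotone one without increasing its cost.

{\em (iii) For every distribution $\lambda$ on $V$ there is $z\in K(\Gamma)$ such that $\hat g(z)\le\mathbb E_\lambda g$ for all finite-valued $g$ satisfying {\rm (c)}, and $\hat\mu(z,y)\le W(\lambda,y)$ for all $y\in K(\Gamma)$.} Let $T\lambda$ be the distribution of $p\circ_\theta q$, where $p,q\sim\lambda$ and the uniform variable $\theta$ are independent. The map $T$ does not increase $\mathbb E_\lambda g$. It does not increase $W$, because $\mu$ satisfies (c). It fixes $K(\Gamma)$ pointwise, because the midpoint of related vertices $p,q$ is uniform on $\{p,q\}$. So it suffices to show that a limit point $z$ of the sequence $T^m\lambda$ lies in $K(\Gamma)$.

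Put $\Psi(u)=\sum_\sigma\min_{c\in\sigma}\mu(u,c)$, where $\sigma$ ranges over all nonempty simplices. Each summand satisfies (c), since $\sigma$ is closed under $\circ_\theta$. If $p,q$ are not related, then (c) is strict for the summand in which $\sigma$ is the support of their midpoint. Therefore $T$ decreases $\mathbb E_\lambda\Psi$ by at least a positive constant times the probability that two independent samples from $\lambda$ are unrelated. This probability must tend to zero along $T^m\lambda$, so the support of $z$ is a simplex.

\smallskip
Now let $f$ satisfy (c). By (i), $\dom f$ is connected. Condition (c) is preserved by sums and by minimization over a factor. Hence it holds for the finite-valued function $f_C(x)=\min_y(f(y)+C\mu(x,y))$, for any $C>0$.

We claim that $f_C^\ast$ is unimodal on $\Gamma^\ast$. For vertices $P,Q$ of $\Gamma^\ast$, apply (iii) to the distribution that gives mass $1/4$ to each of their four ends. By~\eqref{eq:fold}, we obtain $z^\ast\in K(\Gamma^\ast)$ such that
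\[
\hat g(z^\ast)\le\tfrac12(g(P)+g(Q))\qquad\text{for $g=f_C^\ast$ and for all $g=\mu^\ast_U$.}
\]
If $P,Q$ minimize $f_C^\ast+h$ for a tilt $h$, then so does every vertex in the support of $z^\ast$. Observation (i) for $\Gamma^\ast$ proves the claim.

By Corollary~\ref{cor:unimodal}(a), $f_C^\ast$ satisfies~\eqref{eq:submodular} on each $\calL^\uparrow_{[p,p]}(\Gamma^\ast)$. Letting $C\to\infty$, we get the same for $f^\ast$. Thus $f$ is $L$-convex. \qed

\subsection{Proofs of the corollaries}

\myparagraph{Corollary~\ref{cor:fpol}}
The reverse of a straight path is straight. By uniqueness, $\circ_\theta$ is symmetric for almost all $\theta$. Condition (c) on $\Gamma^n$ says precisely that $f$ admits $\omega_\Gamma$. Fractional polymorphisms are preserved by minimization over variables. \qed

\begin{remark}
Higher arities follow from the barycenter recursion of Es-Sahib and Heinich~\cite{EH}. Let $\beta_2$ be the midpoint map of $K(\Gamma)$. To define $\beta_m$ for $m\ge3$, replace each of $m$ points by $\beta_{m-1}$ of the others, and repeat. By induction, a round does not increase the sum of the values of $\hat f$ for any $f\in\Phi_\Gamma$. The inequality for $f=\mu$ shows that a round divides the diameter by at least $m-1$ and moves each point by at most the diameter. So the points converge to a common limit $\beta_m$. Since $\hat f$ is lower semicontinuous, evaluating $\beta_m$ at a uniform $\theta$ gives a symmetric fractional polymorphism of $\Phi_\Gamma$ of arity $m$.
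\end{remark}

\myparagraph{Corollary~\ref{cor:monotone}}
Let $f\not\equiv\infty$ be $L$-convex on $(\Gamma,\sqsubseteq)$. By Corollary~\ref{cor:fpol}, so is $f_C$. A set that is connected for $\sqsubseteq$ is connected for $\preceq$, so $f_C$ is unimodal on $(\Gamma,\preceq)$. Corollary~\ref{cor:unimodal}(a) and the limit $C\to\infty$ show that $f$ is submodular on all $\calL^\uparrow_p$ and $\calL^\downarrow_p$. Lemma~\ref{lem:full} gives the first statement.

For the second, take the path $0\to1\to2\to3\to4$ with unit weights, and let $a\sqsubseteq_kb$ mean $0\le b-a\le k$. Let $f$ take values $0,1,0,1,0$. In a schedule, the $i$-th and the $(i+k)$-th edge cannot lie between the lower and the upper vertex at the same time. So their durations sum to at most $1$. For $k\in\{2,3\}$, the optimum gives duration $1/2$ to both edges of each such pair between $p$ and $q$, and duration $1$ to the other edges.

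For $k=2$ the unrelated pairs are $\{0,3\}$, $\{1,4\}$ and $\{0,4\}$. Their midpoints are uniform on $\{1,2\}$, $\{2,3\}$ and $\{2\}$, so $f$ satisfies (c) with equality. For $k=3$ the midpoint of $0$ and $4$ is uniform on $\{1,3\}$, and (c) fails. \qed

\myparagraph{Corollary~\ref{cor:SDA}}
Consider an optimal schedule between distinct vertices $p,q$ of $\Gamma$, normalized as in Section~\ref{sec:optimal}. We show that $t_2\ge\eta$. This is clear if $k=2$, so let $k>2$. The convex functions $\hat\mu(\gamma(t),p)$ and $\hat\mu(\gamma(t),q)$ have a constant sum, so the first equals $t\mu(p,q)$. Computing its slope on $(0,t_2)$ from~\eqref{eq:isometry} gives
\[
\mu(p,q)=\sum_{j>1}(w_{1j}+w_{j1})/t_j .
\]
The directions $X,Y$ at time $t_2$ are opposite, and step 2 is not empty. So $(w_{12}+w_{21})/t_2=X[P]=Y[Q]>0$. A positive $w_{ij}$ is the distance between two distinct vertices, and hence is at least the smallest edge weight. Therefore $t_2\ge\eta$. In particular, both $p$ and the support of $\gamma(\eta)$ lie in $[a_1,b_1]$.

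Apply this in each coordinate to the straight path from $x$ to a minimizer of $f$. We get an interval $[a,b]$ of $\Gamma^n$ with $a\sqsubseteq b$ that contains $x$ and the support of the point at time $\eta$. By Theorem~\ref{th:main}(b), some $u$ in this support has $f(u)\le f(x)-\eta(f(x)-\min f)$. Both $x\wedge u$ and $x\vee u$ are related to $x$, and $f(x\wedge u)+f(x\vee u)\le f(x)+f(u)$. Take the better of the two as $y$. \qed

\section{Open questions}\label{sec:open}
The first two questions concern algorithms.
\begin{itemize}[itemsep=3pt]
\item An optimal schedule can be found by solving finitely many concave programs. Can the straight path be computed to accuracy $\varepsilon$ in time polynomial in the size of $\Gamma$ and $\log(1/\varepsilon)$?
\item Do straight paths lead to a polynomial algorithm for the minimum $0$-extension problem on all orientable modular graphs that avoids general linear programming?
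\end{itemize}
Corollary~\ref{cor:monotone} leaves one natural case open.
\begin{itemize}
\item If a function is $L$-convex for the smallest relation $\sqsubseteq$ on a modular complex, is it $L$-convex for all the others?
\end{itemize}

\end{document}
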